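# Duration-Differentiated Services over Single-Source Convex Networks: The Worst-Case Capacity That Replaces a Perfect Forecast

Claude

*Autonomous unpublished manuscript*

**Abstract.** A supplier of flexible loads must allocate renewable power before knowing how much more will arrive. Nayyar, Negrete-Pincetic, Poolla and Varaiya showed that this ignorance costs nothing for duration-differentiated loads when there is no network. A single voltage limit destroys the property. We determine how much equipment restores it in the worst case.

Our loads have divisible, rate-limited consumption and a common service window. They are fed from one point through a lossless, time-invariant network whose feasible set is convex and closed under load reduction. Backup energy has a constant price. Let the network limits be multiplied by $\alpha$ and the load ratings by $\beta$, with the supply unchanged. For $1<\beta\le e$, every such system has a causal policy that never buys more energy than a clairvoyant operator of the original system if and only if
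$$\alpha\ \ge\ \beta\,(1-\ln\ln\beta).$$
For $\beta\ge e$ the threshold is $e$. For $\beta=1$ and $T$ time slots it is $\ln T+O(1)$. With no uprating, the worst-case excess purchase is exactly a fraction $1/e$ of the energy demand. The lower bounds already hold for DC power flow networks. For each individual system, a minimax-regret policy is obtained by convex programming.

## I. Introduction

Wind and solar output cannot be scheduled and is hard to predict. Flexible loads can absorb some of this variability. A parked vehicle, for example, needs a given amount of energy by morning and can take it whenever it is plentiful. A supplier who controls many such loads must decide in each time slot which of them to serve, with no knowledge of the supply in later slots.

For duration-differentiated (DD) loads, which need a fixed power for any $h$ out of $T$ slots, this problem has a remarkable solution [1]. Serving the loads with least laxity first, and buying backup energy as late as possible, costs exactly as much as the best schedule chosen in hindsight. Once delivery begins, a forecast has no value.

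That result treats all loads as connected to one bus. Real loads share lines, transformers and voltage limits. Under these constraints, the allocation that absorbs the most power now may prevent the loads from finishing quickly later, and forecasts matter again. A planner can respond with better forecasts or with larger equipment. This paper finds how much equipment is worth a perfect forecast.

### A. Prior Work

*Flexible loads and storage.* Results parallel to [1] hold for storage fleets discharging at one bus [2], [3]. DD services with different arrivals and deadlines are studied in [4], [5]. When availability windows differ, an optimal causal dispatch need not exist [6]. Mukhi and Abate [7] describe aggregate flexibility under certain network constraints and disaggregate a given aggregate profile. Li, Shetty, Poolla and Varaiya [8] define a price of causality for resource procurement, bound it from above, and compute it in special cases.

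The closest capacity guarantee we know is that of Chen et al. [9]. They allow arbitrary arrivals and deadlines under one shared power limit. They enlarge both the supply and the charging rates, by a factor that grows with the ratio of the largest to the smallest supply. We require a common window. In return, we allow any number of network constraints, leave the supply unchanged, and let it fall to zero.

*Online algorithms.* Comparing a causal policy that has extra resources with a clairvoyant one was popularized by [10]. We borrow four ideas.

- Our allocation rule splits two adjacent entries of a sorted list, as in preemptive scheduling on uniform machines [11], [12].
- The plans it follows are analogues of earliest arrival flows, whose approximation is studied in [13].
- The constant $e$ is that of randomized online bidding [14]. Without its upper bounds $\beta/j$, our linear program (6) is a variant of the bidding program, and we use similar harmonic dual weights.
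- The density used in Theorem 3 comes from minimax-regret pricing [15].

### B. Main Contributions

Our standing assumptions are divisible loads, a common window, a constant backup price, one point of supply, and a lossless, time-invariant network whose feasible set is convex and down-closed.

Section III reduces the multistage problem of minimizing worst-case regret to the choice of one schedule, which is a convex program.

Section IV contains the main result, Theorem 2. It gives the exact worst-case trade-off between network capacity and load ratings at which a causal policy does as well as perfect foresight on every supply profile. Once the ratings have any fixed margin, the required network capacity is bounded independently of the network, the loads and the horizon. With no margin it grows as $\ln T$. The key step is Lemma 1, which finds one energy allocation that remains good when clipped to each shorter horizon. We also find the exact worst-case regret when nothing is enlarged.

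Section V applies the result to day-ahead purchases. Section VI gives a sufficient uprating for linearized radial feeders with generation at many buses, provided that generation is within the feeder's hosting capacity. Section VII concludes, and the proofs are in the Appendix.

*Notation.* For $x\ge0$, $|x|$ is the sum of the entries and $x^\downarrow$ is the non-increasing rearrangement. Inequalities, minima $\wedge$ and maxima $\vee$ of vectors are entrywise. We write $H_n=\sum_{j=1}^n1/j$.

## II. Problem Statement

### A. Serving duration-differentiated loads through a network

There are $T$ slots and $N$ loads. Load $i$ must receive energy $h_i$ in total, and in each slot it can take any amount between $0$ and its rating $m_i$. A DD load of [1] has $m_i=1$ and integer $h_i$. Unlike [1], we allow fractional consumption. The total demand is $E=|h|$.

The load vector in each slot must lie in a *network set* $\mathcal N\subseteq\mathbb R^N_+$. This set is nonempty, closed, convex and *down-closed*: if $x\in\mathcal N$ and $0\le x'\le x$, then $x'\in\mathcal N$. Examples include any system of linear upper limits with non-negative coefficients, such as the thermal and voltage-drop limits of a linearized radial feeder [16]. A DC power flow model qualifies whenever reducing a load cannot cause a violation.

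For $\alpha,\beta\ge1$ put
$$K_{\alpha,\beta}=\{x\in\alpha\mathcal N:\ x\le\beta m\},\qquad K=K_{1,1}.$$
A *schedule in* $K_{\alpha,\beta}$ is a sequence $x_1,\dots,x_T\in K_{\alpha,\beta}$ with sum $h$. We call $(\mathcal N,m,h,T)$ a *system* if a schedule in $K$ exists, or equivalently if $h/T\in K$.

The free supply is a profile $p\in\mathbb R_+^T$. Unused supply is lost and any shortfall is bought at unit price, so a schedule costs
$$\sum_{t=1}^T(|x_t|-p_t)^+ .$$
Let $\mathrm{OPT}(p)$ be the least cost of a schedule in $K$. The profile $p$ is *adequate* if $\mathrm{OPT}(p)=0$.

### B. Causal policies and uprating

A *causal policy* knows the system, chooses $x_t$ from $p_1,\dots,p_t$, and produces a schedule for every $p$. Write $C_\pi(p)$ for the cost of policy $\pi$. The *minimax regret* is
$$\Delta(\alpha,\beta)=\inf_{\pi\text{ causal in }K_{\alpha,\beta}}\ \sup_{p}\ \big[C_\pi(p)-\mathrm{OPT}(p)\big].$$
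The causal policy uses the uprated equipment, while the benchmark uses the original equipment. Randomization does not help, because averaging a randomized policy preserves feasibility and does not increase its expected cost.

**Problem 1.** For a given system, find $\Delta(\alpha,\beta)$ and a policy that attains it.

**Problem 2.** Find the pairs $(\alpha,\beta)$ for which $\Delta(\alpha,\beta)=0$ in every system.

## III. Adequacy and Causal Allocation

### A. Why the network matters

**Example 1.** Let $T=3$, $m=(4,1)$ and $h=(4,2)$. The first load represents four 1 kW loads of duration one near the source. The second is a 1 kW load of duration two at the far end of a line. A voltage limit gives $\mathcal N=\{(u,v)\ge0:u+2v\le4\}$.

The profiles $(4,1,1)$ and $(4,3,0)$ are both adequate. To avoid a purchase under the first, slot 1 must use all four units, which forces the allocation $(4,0)$. To avoid a purchase under the second, the far load must run in slot 1. No causal policy does both.

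The conflict is between delivering as much as possible in one slot and delivering as much as possible in two. In general, define
$$F(\tau)=\max\Big\{\sum_{t\le\tau}|x_t|:\ x\text{ is a schedule in }K\Big\},\qquad \tau=0,\dots,T.$$
This function is non-decreasing, with $F(0)=0$ and $F(T)=E$.

### B. The mixing rule

The following rule starts from a schedule $z$, called the *plan*, and reshapes it as the supply is revealed.

**Definition 1 (Mixing rule).** Keep a list of vectors, initially those of the plan. In each slot, label the current list so that $|z_1|\ge\dots\ge|z_n|$, and let $p$ be the observed supply.

1. If $p\ge|z_1|$, dispatch $z_1$ and delete it.
2. Otherwise, if $p\le|z_n|$, dispatch $z_n$ and delete it.
3. Otherwise, find $k$ with $|z_k|>p\ge|z_{k+1}|$. Dispatch the convex combination $x$ of $z_k$ and $z_{k+1}$ with $|x|=p$, and replace these two vectors by $z_k+z_{k+1}-x$.

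**Theorem 1 (Minimax regret).** Consider any system and any $\alpha,\beta\ge1$.

(a) For a plan $z$ in $K_{\alpha,\beta}$, the mixing rule is a causal policy in $K_{\alpha,\beta}$. With $d=(|z_1|,\dots,|z_T|)^\downarrow$, its cost is
$$\max_{0\le\tau\le T}\ \sum_{s>\tau}\big(d_s-p^\downarrow_s\big).\tag{1}$$

(b) The minimax regret is
$$\Delta(\alpha,\beta)=\min_{z\text{ schedule in }K_{\alpha,\beta}}\ \max_{0\le\tau\le T}\Big[F(\tau)-\sum_{s\le\tau}|z_s|\Big].\tag{2}$$
The mixing rule with a minimizing plan attains it. Every causal policy in $K_{\alpha,\beta}$ buys at least $\Delta(\alpha,\beta)$ on some adequate profile.

*Proof.* See Appendix B.

When $\mathcal N$ is a polyhedron, each $F(\tau)$ and the problem (2) are linear programs. In Example 1, $F(1)=4$, $F(2)=6$ and $\Delta(1,1)=1/2$.

## IV. The Capacity That Replaces a Forecast

### A. The exact trade-off

Define
$$\Lambda(\beta)=\begin{cases}\beta\,(1-\ln\ln\beta),&1<\beta\le e,\\ e,&\beta\ge e.\end{cases}$$

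| Rating factor $\beta$ | 1.01 | 1.1 | 1.5 | 2 | $e$ |
|---|---|---|---|---|---|
| Network factor $\Lambda(\beta)$ | 5.67 | 3.69 | 2.85 | 2.73 | 2.72 |

**Theorem 2 (Uprating).** For the systems of Section II, the following hold.

(a) If $\beta>1$ and $\alpha\ge\Lambda(\beta)$, then $\Delta(\alpha,\beta)=0$ for every system.

(b) If $\beta>1$ and $1\le\alpha<\Lambda(\beta)$, then $\Delta(\alpha,\beta)>0$ for some system.

(c) Every system with $T$ slots has $\Delta(H_T,1)=0$. If $1\le\alpha<H_{\lfloor T/2\rfloor}$, then some system with $T$ slots has $\Delta(\alpha,1)>0$.

The counterexamples can be taken to be DC power flow networks serving 1 kW loads with integer durations. In (c), a single linearized voltage limit on one line also gives a counterexample.

*Proof.* See Appendix C.

**Remark 1.** The threshold is abrupt. At or above $\Lambda(\beta)$, one causal policy is at least as cheap as perfect foresight on every profile. Below it, Theorem 1(b) shows that in some system every causal policy pays on a profile where the benchmark pays nothing, so no finite cost ratio is possible. If all equipment is scaled by a common factor, the threshold is exactly $e$.

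If the ratings cannot be changed, a small loss of renewable energy removes the dependence on $T$.

**Corollary 1.** Let $0<\varepsilon\le1/2$ and $\alpha=2+\ln(1/\varepsilon)$. Every system has a causal policy $\pi$ in $K_{\alpha,1}$ such that
$$E-C_\pi(p)\ \ge\ (1-\varepsilon)\big(E-\mathrm{OPT}(p)\big)\quad\text{for all }p.$$

*Proof.* See Appendix E.

### B. Operation without uprating

**Theorem 3.** Every system satisfies $\Delta(1,1)\le E/e$. The constant $1/e$ cannot be reduced, even for DC power flow networks with two load buses.

*Proof.* See Appendix D.

## V. The Supplier's Optimization Problem

Expression (1) is the cost formula of [1] for DD loads at one bus with demand-duration vector $d$. After uprating, the loads and their network can therefore be offered to a market through $T$ numbers, and none of their original aggregate flexibility is lost.

**Corollary 2.** Suppose that $\beta>1$ and $\alpha\ge\Lambda(\beta)$, or that $\beta=1$ and $\alpha\ge H_T$. Every system has a non-increasing vector $d\ge0$ with $|d|=E$ such that the set
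$$\mathcal Q=\Big\{q\in\mathbb R_+^T:\ |q|=E,\ \ \sum_{s>\tau}q_s^\downarrow\ge\sum_{s>\tau}d_s\ \text{ for all }\tau\Big\}$$
has two properties.

(a) It contains the aggregate profile $(|x_1|,\dots,|x_T|)$ of every schedule in $K$.

(b) One causal policy in $K_{\alpha,\beta}$ tracks every $q\in\mathcal Q$ exactly when $q$ is revealed slot by slot.

*Proof.* See Appendix E.

Now let the renewable supply be a random vector $R\ge0$ with any distribution. Suppose the supplier buys $y\ge0$ a day ahead at price $c^{da}$ and pays $c^{rt}$ per unit in real time. Under the mixing rule with the plan of Corollary 2, the expected cost is
$$c^{da}|y|+c^{rt}\,\mathbb E\max_{0\le\tau\le T}\sum_{s>\tau}\big(d_s-(R+y)^\downarrow_s\big).\tag{3}$$
This is the convex objective of [1, Theorem 4]. The guarantee of Theorem 2 holds profile by profile. Hence the minimum of (3) is at most the optimal cost of a supplier who uses the original equipment and learns all of $R$ just after the day-ahead market closes.

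## VI. Renewable Generation at Several Buses

Let $r_t\ge0$ be the vector of available outputs at several sites. The supplier uses $g_t\in[0,r_t]$ and buys $(|x_t|-|g_t|)^+$ at the substation. On a linearized radial feeder, symmetric limits on line flows and voltage deviations take the form
$$-c\le Ax_t-Bg_t\le c,\tag{4}$$
where $A$ and $B$ have non-negative entries. Generation is *within hosting capacity* if $Br_t\le c$ for all $t$. This means that the feeder could export it with the flexible loads turned off.

**Corollary 3.** Assume that generation is always within hosting capacity and that the loads can always be served under (4). Let $\beta>1$. With ratings $\beta m$ and limits $2\Lambda(\beta)c$, some causal policy buys no more, on any realization, than a clairvoyant operator of the original feeder.

*Proof.* See Appendix E.

We do not claim that the extra factor $2$ is optimal.

## VII. Conclusions and Future Work

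For divisible loads with a common window on a single-source, convex, down-closed network, we found the worst-case amount of equipment that substitutes for a perfect forecast. The policy needs one plan computed in advance and at most one convex combination per slot.

Our extremal systems have long horizons and very unequal load populations. A particular feeder may need far less uprating, and (2) determines its exact requirement. Sharp constants for restricted topologies remain to be found. Losses, indivisible loads and networks that rely on counterflows are outside our model.

## Appendix

### A. Preliminary Results

We use two elementary facts. For a convex set $S$ and $a,a'\ge0$, we have $aS+a'S=(a+a')S$. If also $0\in S$, then $aS$ grows with $a$.

We also use *truncation*. Let $u_1,\dots,u_T\in K_{\alpha,\beta}$ have partial sums $U_\tau$, with $U_0=0$, and put
$$z_\tau=(U_\tau\wedge h)-(U_{\tau-1}\wedge h).\tag{5}$$
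Then $0\le z_\tau\le u_\tau$, so $z_\tau\in K_{\alpha,\beta}$. The partial sums of $z$ are $U_\tau\wedge h$.

**Lemma 1.** For every system and every $\sigma\in\{1,\dots,T\}$, there is $y_\sigma\in\sigma\mathcal N$ with $y_\sigma\le h$ such that
$$|y_\sigma\wedge\tau m|\ \ge\ F(\tau)\qquad\text{for all }\tau=1,\dots,\sigma.$$

*Proof.* The set $Y=\{y\in\sigma\mathcal N:y\le h\}$ is compact and convex. Each function $G_\tau(y)=|y\wedge\tau m|-F(\tau)$ is concave and continuous. The minimax theorem [17] gives
$$\max_{y\in Y}\min_{\tau\le\sigma}G_\tau(y)=\min_\mu\max_{y\in Y}\sum_{\tau\le\sigma}\mu_\tau G_\tau(y),$$
where $\mu$ ranges over probability vectors on $\{1,\dots,\sigma\}$. It suffices to find, for each $\mu$, a point of $Y$ at which the last sum is non-negative.

Let $v_\tau$ be the sum of the first $\tau$ vectors of a schedule attaining $F(\tau)$. Then $v_\tau\in\tau K$, $v_\tau\le h$ and $|v_\tau|=F(\tau)$. Put
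$$\bar v=\sum_\tau\mu_\tau v_\tau,\qquad \bar\tau=\sum_\tau\mu_\tau\tau,\qquad \rho=\bar v/\bar\tau,\qquad y=(\sigma\rho)\wedge h .$$
By convexity $\rho\in K$, and so $y\in Y$. Consider a load $i$.

- If $\sigma\rho_i\ge h_i$, then $\min(y_i,\tau m_i)=\min(h_i,\tau m_i)\ge v_{\tau,i}$ for every $\tau$.
- If $\sigma\rho_i<h_i$, then $\min(y_i,\tau m_i)=\min(\sigma\rho_i,\tau m_i)\ge\tau\rho_i$ for every $\tau\le\sigma$.

In both cases $\sum_\tau\mu_\tau\min(y_i,\tau m_i)\ge\bar v_i$. Summing over $i$ gives
$$\sum_\tau\mu_\tau|y\wedge\tau m|\ge|\bar v|=\sum_\tau\mu_\tau F(\tau).\qquad∎$$

Next, let $\Lambda_n(\beta)$ be the least $\alpha$ for which there are numbers $w_{j,s}$, $1\le j,s\le n$, satisfying the following for all $j$ and $s$, with $w_{n+1,s}=0$:
$$
\begin{aligned}
&w_{j+1,s}\le w_{j,s}\le\beta/j,&&\text{(6a)}\\
&\textstyle\sum_{j=1}^n w_{j,s}\le\alpha,&&\text{(6b)}\\
&\textstyle\sum_{s=1}^j w_{j,s}\ge1.&&\text{(6c)}
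\end{aligned}
$$

**Lemma 2.** We have $\Lambda_n(1)=H_n$. For $\beta>1$, put $b=\min(\beta,e)$ and $\gamma=b/\ln b$. Then
$$\frac{H_n}{H_n+\gamma}\,\Lambda(\beta)\ \le\ \Lambda_n(\beta)\ \le\ \Lambda(\beta).$$

*Proof.* For $\beta=1$, (6a) and (6c) force $w_{j,s}=1/j$ whenever $s\le j$. Then (6b) at $s=1$ gives $\alpha\ge H_n$. The choice $w_{j,s}=1/j$ attains this value.

Now let $\beta>1$ and write $\Lambda=\Lambda(\beta)$. Note that $\gamma\ge b$ and $\Lambda=b+b\ln(\gamma/b)$.

*Upper bound.* Let $\varphi(x)=\min(1,b/x)$ for $0<x\le\gamma$, and $\varphi(x)=0$ for $x>\gamma$. Then
$$\int_0^\infty\varphi(x)\,dx=\Lambda,\qquad \int_1^\infty\varphi(x)\frac{dx}{x}=\ln b+1-\frac b\gamma=1 .$$
For $j\le n$ define
$$w_{j,s}=\int_{s-1}^s\varphi(j/u)\,\frac{du}{u}.$$
Since $\varphi$ is non-increasing and $\varphi(x)\le\beta/x$, condition (6a) holds. Monotonicity also gives $\sum_{j\ge1}\varphi(j/u)/u\le\int_0^\infty\varphi$, which proves (6b) with $\alpha=\Lambda$. The substitution $x=j/u$ shows that (6c) holds with equality.

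*Lower bound.* We claim that every bounded, compactly supported, non-increasing $\psi\ge0$ on $(0,\infty)$ with $\psi(x)\le\beta/x$ satisfies
$$\int_1^\infty\psi(x)\frac{dx}x\ \le\ \frac1\gamma\int_0^\infty\psi(x)\,dx+1-\frac\Lambda\gamma.\tag{7}$$
Put $k(x)=\mathbb 1_{\{x\ge1\}}/x-1/\gamma$ and split $\int k\psi$ into three ranges.

- For $0<x\le b$, we have $\int_0^xk=(\ln x)^+-x/\gamma\le0$, because $(\ln x)/x$ increases on $[1,e]$. The superlevel sets of $\psi$ are initial intervals, so $\int_0^bk\psi\le0$.
- The range $[b,\gamma]$ has positive length only if $b=\beta<e$. There $k\ge0$, so in every case
$$\int_b^\gamma k\psi\le\int_b^\gamma\Big(\frac1x-\frac1\gamma\Big)\frac bx\,dx=1-\frac\Lambda\gamma .$$
- For $x>\gamma$, we have $k(x)<0$.

This proves (7).

Let $w$ satisfy (6), and set $w_{j,s}=0$ for $j>n$. For $s\ge2$, define $\psi(x)=(s-1)\,w_{\lceil(s-1)x\rceil,s}$. This function meets the conditions of (7), its integral is at most $\alpha$, and
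$$\int_1^\infty\psi(x)\frac{dx}{x}=(s-1)\sum_{j\ge s}w_{j,s}\ln\frac j{j-1}\ \ge\ (s-1)\sum_{j\ge s}\frac{w_{j,s}}j .$$
Hence $\sum_{j\ge s}w_{j,s}/j\le\kappa/(s-1)$, where $\kappa=1-(\Lambda-\alpha)/\gamma\ge0$. For $s=1$ the same sum is at most $\alpha$. Multiplying (6c) by $1/j$ and summing over $j$ gives
$$H_n\le\sum_{s=1}^n\sum_{j\ge s}\frac{w_{j,s}}j\le\alpha+\kappa H_n .$$
This rearranges to $\alpha\ge\Lambda H_n/(H_n+\gamma)$. ∎

The last lemma transfers lower bounds to DC power flow networks. In that model, the flow on a line is its susceptance times the angle difference across it, and each line has a flow limit.

**Lemma 3.** Consider a system whose network set $\mathcal N=\{x\ge0:a_k\cdot x\le1,\ k=1,\dots,M\}$ is bounded, with all $a_k\ge0$. Fix $\alpha,\beta\ge1$ and $\varepsilon>0$. There is a DC network, with one supply bus and one bus for each load, whose feasible load vectors form a network set $\mathcal N'\supseteq\mathcal N$ and whose regret satisfies $\Delta'(\alpha,\beta)\ge\Delta(\alpha,\beta)-\varepsilon$.

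*Proof.* Join each load bus to the supply bus with susceptance $1$. For each $k$, add an unloaded bus. Join it to the supply bus with susceptance $\delta$ and to load bus $i$ with susceptance $\delta a_{k,i}$.

Let $\theta$ be the vector of angle lags of the load buses behind the supply bus. Flow balance at the $k$th added bus makes its lag $a_k\cdot\theta/(1+|a_k|)$. Flow balance at the load buses then gives $\theta=G_\delta x$, where $G_\delta\to I$ as $\delta\to0$. The entries of $G_\delta$ are non-negative, since it is a block of the inverse of a grounded Laplacian.

Fix $\lambda>1$. Choose the limit on the line from the supply bus to the $k$th added bus so that it reads $a_k\cdot G_\delta x\le\lambda$. These inequalities define a network set $\mathcal N'$. Since $\mathcal N$ is bounded,
$$\frac{\max_ka_k\cdot G_\delta x}{\max_ka_k\cdot x}\to1$$
uniformly over nonzero $x\ge0$. For small $\delta$ we therefore have $\mathcal N\subseteq\mathcal N'\subseteq\lambda^2\mathcal N$. Give all other lines limits too large to bind on $\mathcal N'$.

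These inclusions imply $\Delta'(\alpha,\beta)\ge\Delta(\lambda^2\alpha,\beta)$. As $\lambda\downarrow1$, every limit point of minimizers in (2) for $(\lambda^2\alpha,\beta)$ is a schedule in $K_{\alpha,\beta}$. Thus $\liminf_{\lambda\downarrow1}\Delta(\lambda^2\alpha,\beta)\ge\Delta(\alpha,\beta)$, and we take $\lambda$ close to $1$. The proof of (2), given next, does not use this lemma. ∎

### B. Proof of Theorem 1

**Part (a).** In case 3 of Definition 1, both $x$ and $z_k+z_{k+1}-x$ are convex combinations of $z_k$ and $z_{k+1}$. All listed and dispatched vectors therefore lie in $K_{\alpha,\beta}$. The list loses one entry per slot and always sums to the unserved demand. Hence the rule is causal and produces a schedule.

Consider a list with totals $d_1\ge\dots\ge d_n$. Let $D(j)$ be the sum of the $j$ smallest totals, so that $D(j+1)-D(j)=d_{n-j}$. Let $p$ be the supply in the current slot, let $a$ be the purchase, and let $D'$ refer to the updated list. We claim that
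$$a+D'(j)=\max\{D(j),\ D(j+1)-p\},\qquad0\le j\le n-1.\tag{8}$$

- In case 1, $a=0$, $D'(j)=D(j)$ and $d_{n-j}\le p$.
- In case 2, $a=d_n-p$, $D'(j)=D(j+1)-d_n$ and $d_{n-j}\ge p$.
- In case 3, $a=0$ and the new total $d_k+d_{k+1}-p$ lies between $d_{k+1}$ and $d_k$. For $j<n-k$, we have $D'(j)=D(j)$ and $d_{n-j}\le p$. For $j\ge n-k$, we have $D'(j)=D(j+1)-p$ and $d_{n-j}>p$.

This proves (8). By induction on $n$, the total purchase over the $n$ remaining slots is
$$\max_S\Big[D(\#S)-\sum_{t\in S}p_t\Big],$$
where $S$ ranges over all subsets of those slots, including the empty set. Indeed, the two terms in (8) correspond to omitting and including the current slot. For each size of $S$, the maximum is attained at the slots with the smallest supply. This gives (1).

**Part (b).** A permutation of a schedule is again a schedule. A schedule in $K$ therefore delivers at most $F(\tau)$ in the $\tau$ slots with the largest supply, and
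$$\mathrm{OPT}(p)\ \ge\ E-F(\tau)-\sum_{s>\tau}p_s^\downarrow\qquad\text{for all }\tau.\tag{9}$$
For any plan $z$, we have $\sum_{s>\tau}d_s\le E-\sum_{s\le\tau}|z_s|$. Combining this with (1) and (9) bounds the regret of the mixing rule by the inner maximum in (2). The minimum in (2) exists by compactness.

Conversely, take any causal policy, and let $z$ be its schedule on the profile $(E,\dots,E)$. Fix $\tau$ and a schedule $x^*$ attaining $F(\tau)$. The profile
$$p=\big(E,\dots,E,\ |x^*_{\tau+1}|,\dots,|x^*_T|\big)$$
is adequate, because $x^*$ serves it at no cost. By causality, the policy dispatches $z_1,\dots,z_\tau$ in the first $\tau$ slots. It must then deliver $E-\sum_{s\le\tau}|z_s|$ from a remaining supply of $E-F(\tau)$. So it buys at least $F(\tau)-\sum_{s\le\tau}|z_s|$. Maximizing over $\tau$ completes the proof. ∎

### C. Proof of Theorem 2

By Lemma 2, parts (a)–(c) follow from the next two claims. For part (b), choose $n$ with $\Lambda_n(\beta)>\alpha$ and take $T=2n$.

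**Claim 1.** If $\alpha\ge\Lambda_T(\beta)$, then every system with $T$ slots has $\Delta(\alpha,\beta)=0$.

*Proof.* Take $w$ satisfying (6) with $n=T$, and take $y_1,\dots,y_T$ from Lemma 1. Put
$$a_{\sigma,s}=w_{\sigma,s}-w_{\sigma+1,s}\ge0,\qquad u_s=\Big(\sum_{\sigma=1}^Ta_{\sigma,s}\,y_\sigma\Big)\wedge\beta m .$$
We have $y_\sigma\in\sigma\mathcal N$ and $\sum_\sigma\sigma a_{\sigma,s}=\sum_jw_{j,s}\le\alpha$. Hence $u_s\in K_{\alpha,\beta}$.

Fix $\tau\ge1$. By (6a),
$$\sum_{\sigma\ge\tau}a_{\sigma,s}\,(y_\sigma\wedge\tau m)\ \le\ w_{\tau,s}\,\tau m\ \le\ \beta m .$$
The left side is also at most $\sum_\sigma a_{\sigma,s}y_\sigma$, so it is at most $u_s$. Summing over $s\le\tau$ gives
$$U_\tau\ \ge\ \sum_{\sigma\ge\tau}c_\sigma\,(y_\sigma\wedge\tau m),\qquad c_\sigma=\sum_{s\le\tau}a_{\sigma,s}.$$
By (6c), $\sum_{\sigma\ge\tau}c_\sigma=\sum_{s\le\tau}w_{\tau,s}\ge1$. Thus $U_\tau$ dominates a convex combination of the vectors $y_\sigma\wedge\tau m$ with $\sigma\ge\tau$. By Lemma 1, each of these vectors is at most $h$ and has total at least $F(\tau)$. The same is true of the combination, so
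$$|U_\tau\wedge h|\ \ge\ F(\tau).$$

Define $z$ by (5). At $\tau=T$ the last inequality gives $U_T\wedge h=h$, so $z$ is a schedule in $K_{\alpha,\beta}$. It delivers at least $F(\tau)$ in its first $\tau$ slots for every $\tau$. By (2), $\Delta(\alpha,\beta)=0$. ∎

**Claim 2.** Let $n=\lfloor T/2\rfloor\ge1$. If $1\le\alpha<\Lambda_n(\beta)$, then some system with $T$ slots has $\Delta(\alpha,\beta)>0$.

*Proof.* For an integer $L\ge2$, take loads $j=1,\dots,n$ with $m_j=L^{n-j}$ and $h_j=jm_j$. Let
$$\mathcal N=\Big\{x\ge0:\ \sum_{j=1}^n\max_{k\ge j}\frac{x_k}{h_k}\le1\Big\}.$$
For $\tau\le n$, let $h^{(\tau)}$ agree with $h$ on loads $1,\dots,\tau$ and vanish elsewhere. Then $h^{(\tau)}/\tau\in K$. In particular, $h/n\in K$.

We can therefore serve $h^{(\tau)}$ in the first $\tau$ slots and the remaining demand in the next $n$ slots. This shows that we have a system, and that
$$E-F(\tau)\ \le\ \sum_{j>\tau}h_j\ \le\ \frac{n^2}{L}\,h_\tau .$$

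Suppose $\Delta(\alpha,\beta)=0$. By (2), some schedule $z$ in $K_{\alpha,\beta}$ leaves at most $E-F(\tau)$ unserved after slot $\tau$, for every $\tau$. Looking at load $\tau$ alone, we obtain
$$\sum_{s\le\tau}\frac{z_{s,\tau}}{h_\tau}\ \ge\ 1-\frac{n^2}L,\qquad \tau=1,\dots,n.\tag{10}$$

Set $w_{j,s}=\max_{k\ge j}z_{s,k}/h_k$. The ratings give $z_{s,k}/h_k\le\beta/k$, so (6a) holds. The condition $z_s\in\alpha\mathcal N$ is (6b). By (10), condition (6c) holds with $1-n^2/L$ in place of $1$.

If the regret were zero for every $L$, a limit point of these bounded arrays would satisfy (6). This contradicts $\alpha<\Lambda_n(\beta)$. ∎

It remains to justify the last two sentences of the theorem. Load $j$ is equivalent, by summing and by equal sharing, to $L^{n-j}$ loads of 1 kW and duration $j$ at one bus. A finite sum of maxima of non-negative linear forms is a maximum of finitely many such forms. Lemma 3 therefore applies and gives a DC network with positive regret.

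For $\beta=1$, replace $\mathcal N$ by the larger set $\{x\ge0:\sum_jx_j/h_j\le1\}$. This is the linearized voltage-drop limit at the end of one line, when the resistance from the source to load $j$ is proportional to $1/h_j$. The derivation of (10) is unchanged. Each term in (10) is now at most $1/\tau$, so $z_{1,\tau}/h_\tau\ge1/\tau-n^2/L$. The network constraint in slot 1 then requires $\alpha\ge H_n-n^3/L$. If $\alpha<H_n$, this fails for large $L$. ∎

### D. Proof of Theorem 3

**Upper bound.** Assume $E>0$. Let $x^\tau$ be a schedule attaining $F(\tau)$. For $f\in[E/e,E]$, let $\tau(f)$ be the least $\tau$ with $F(\tau)\ge f$. The measure $df/f$ has mass one on this interval, so
$$z=\int_{E/e}^Ex^{\tau(f)}\,\frac{df}{f}$$
is a schedule in $K$.

If $f\le F(\tau)$, then $\tau(f)\le\tau$, and $x^{\tau(f)}$ delivers at least $f$ in its first $\tau$ slots. Therefore
$$\sum_{s\le\tau}|z_s|\ge\big(F(\tau)-E/e\big)^+ .$$
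By (2), $\Delta(1,1)\le E/e$.

**Lower bound.** Fix integers $n,L\ge2$ and a number $\eta>0$. Put $T=2L^{n+1}$ and $f_j=e^{j/n-1}$ for $j=1,\dots,n$. Define the convex non-decreasing function
$$\chi(u)=\max_{1\le k\le n}\frac{(u-L^{-k-1})^+}{f_k}.$$
Take two loads with $m=(1,\eta)$ and $h=(1,\eta(T-1))$, and let
$$\mathcal N=\{(u,v)\ge0:\ \chi(u)+v/\eta\le1\}.$$
Rates $u_t\ge0$ for the first load with $\sum_tu_t=1$ extend to a schedule if and only if $\sum_t\chi(u_t)\le1$.

We first show that $F(L^j)\ge f_j$. Run the first load at rate $f_jL^{-j}$ for $L^j$ slots. At this rate, the terms of $\chi$ with $k<j$ vanish and those with $k\ge j$ are at most $L^{-j}$. Spread its remaining demand evenly over $L^{n+1}$ further slots, in which $\chi=0$. Then $\sum_t\chi(u_t)\le1$, as required.

Now take a minimizing plan $z$ in (2), and let $u_t$ be its rates for the first load. Let block 1 consist of the first $L$ slots, and for $k\ge2$ let block $k$ consist of the slots $L^{k-1}<t\le L^k$. Let $b_k$ be the sum of $\chi(u_t)$ over block $k$, so that $\sum_kb_k\le1$. Since $u\le L^{-k-1}+f_k\chi(u)$,
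$$\sum_{s\le L^j}|z_s|\ \le\ \sum_{k\le j}f_kb_k+\frac nL+\eta T .$$
With $\Gamma=\Delta(1,1)+n/L+\eta T$, it follows that
$$\Gamma\ \ge\ f_j-\sum_{k\le j}f_kb_k,\qquad j=1,\dots,n.$$

Multiply these inequalities by $\lambda_j=1/f_j-1/f_{j+1}$ for $j<n$ and by $\lambda_n=1$. Since $\sum_{j\ge k}\lambda_j=1/f_k$, adding them gives
$$\frac{\Gamma}{f_1}\ \ge\ (n-1)(1-e^{-1/n})+1-\sum_kb_k\ \ge\ (n-1)(1-e^{-1/n}).$$
We have $f_1\ge1/e$ and $1\le E\le1+\eta T$. Letting $\eta\to0$, then $L\to\infty$, and then $n\to\infty$ shows that $\Delta(1,1)/E$ comes arbitrarily close to $1/e$. Lemma 3 transfers these examples to DC networks with two load buses. ∎

### E. Proofs of the Corollaries

**Corollary 1.** Let $\beta=1/(1-\varepsilon)$. By Theorem 2(a) and (2), some schedule $z$ in $K_{\Lambda(\beta),\beta}$ delivers at least $F(\tau)$ in its first $\tau$ slots, for every $\tau$. Put
$$u_s=\big((1-\varepsilon)z_s\big)\vee(h/T).$$
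Then $u_s\le m$. Since $\ln\beta\ge\varepsilon$,
$$(1-\varepsilon)\Lambda(\beta)+1=2-\ln\ln\beta\le\alpha ,$$
and so $u_s\in K_{\alpha,1}$. Because $U_T\ge h$, truncation (5) yields a schedule. It delivers at least $(1-\varepsilon)F(\tau)$ in its first $\tau$ slots. For the mixing rule with this plan, (1) and (9) give
$$E-C_\pi(p)\ \ge\ \min_\tau\Big[(1-\varepsilon)F(\tau)+\sum_{s>\tau}p^\downarrow_s\Big]\ \ge\ (1-\varepsilon)\big(E-\mathrm{OPT}(p)\big).\qquad∎$$

**Corollary 2.** Let $d$ be the sorted totals of a plan with zero regret. If $q$ is the aggregate profile of a schedule in $K$, then $\mathrm{OPT}(q)=0$. Hence (1) vanishes at $q$, and $q\in\mathcal Q$.

For any $q\in\mathcal Q$, (1) shows that the mixing rule buys nothing, so $|x_t|\le q_t$ for all $t$. Both sides sum to $E$, so equality holds in every slot. ∎

**Corollary 3.** Put $\mathcal N=\{x\ge0:Ax\le2c\}$ and $p_t=|r_t|$. Any operation satisfying (4) has $Ax_t\le c+Br_t\le2c$ and $|g_t|\le p_t$. Thus $(\mathcal N,m,h,T)$ is a system, and the clairvoyant operator pays at least $\mathrm{OPT}(p)$ for this system.

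Apply Theorem 2(a) with $\alpha=\Lambda(\beta)$. In each slot, choose $g_t\in[0,r_t]$ with $|g_t|=\min(p_t,|x_t|)$. The total purchase is at most $\mathrm{OPT}(p)$, and
$$-c\ \le\ Ax_t-Bg_t\ \le\ 2\Lambda(\beta)\,c .\qquad∎$$
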